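# Error Feedback in Modular Learning of Deep Causal Generative Models, and How to Cut It

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep causal generative models can be trained module by module around frozen pre-trained generators. The guarantees for this procedure assume that every generator is exact. We ask what a slightly wrong generator does to the modules trained after it. We show that they distort themselves to hide its error, and that the distortion can grow exponentially, against the causal arrows, even with infinite data and global optimization. This happens for the Wasserstein loss and for every differentiable, strictly convex $f$-divergence that stays finite under mode dropping. We then give a bounded adversarial loss that the true module minimizes whatever the frozen modules do. With it, every c-component of any semi-Markovian graph can be trained alone. For $n$ variables of any dimension, the final squared Hellinger error is at most $40$ times the pre-trained error plus $n^{o(1)}$ times the residual training loss.

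## 1 Introduction

A deep causal generative model (DCM) connects one neural network per variable according to a causal graph. Rahman and Kocaoglu (2024) showed that these networks need not be trained together. Their algorithm, Modular-DCM, groups and orders the c-components using an $\mathcal H$-graph. It trains each group adversarially while sampling through earlier, frozen groups. A large pre-trained generator can therefore be plugged in. Their guarantee assumes that this generator is exact, although they report that their own face generator misses kinds of sunglasses present in the data.

As an example, let a disease subtype $X$ determine a retinal scan $Z$, which determines a diagnosis $Y$. An unrecorded clinic confounds $X$ and $Y$. We freeze a public scan generator and train the networks for $X$ and $Y$ through it. If the generator renders one subtype poorly, the network for $X$ can fool the discriminator more often by producing that subtype less often. It is then frozen with the wrong prevalence, and later modules are trained through it.

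We call this effect *feedback*. How far can it go, and can it be prevented? Our contributions are as follows.

- We show that one inexact generator can cause exponentially larger errors in its own ancestors, even when each c-component has at most two variables (Theorem 4.2).
- We give an adversarial loss without feedback. It needs neither the order nor the cycle merging of the $\mathcal H$-graph (Theorem 4.4).
- We prove a dimension-free guarantee for inexact generators and inexact training, in which pre-trained errors grow by at most an absolute constant and never affect earlier variables (Theorem 4.5).

## 2 Related Works

DCMs go back to Kocaoglu et al. (2018) and, with latent confounders, Xia et al. (2021). Rahman et al. (2024) avoid shared noise by building a separate sampling network for each query. Their guarantee, like that of Modular-DCM, assumes exact generators.

Subadditivity theorems bound a joint error by local errors (Jayram, 2009; Daskalakis and Pan, 2017; Ding et al., 2021; Birmpa and Hall, 2026). Our question is how large the local errors become when modules are trained through one another. Rohatgi et al. (2025) prove linear error amplification for misspecified next-token prediction. The term feedback comes from modular Bayesian inference (Jacob et al., 2017), where it passes through shared parameters. Our modules share none.

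We borrow two ideas. Sen et al. (2018) test conditional independence by subtracting the errors of two classifiers, which cancels the effect of an imperfect generator. Our loss uses this cancellation for training, and Lemma C.1 is a Jensen–Shannon analogue of their Theorem 2. The stopping argument in Theorem 4.5 follows the theory of Hellinger processes (Jacod and Shiryaev, 2003). To our knowledge, the amplification theorem and the guarantee for inexact modular training are new.

## 3 Background

Let $G$ be a semi-Markovian causal graph on $V=\{V_1,\dots,V_n\}$, listed in topological order. We identify $V_i$ with $i$. A *c-component* is a maximal set connected by bidirected edges. We write $Pa(T)$ for the parents of $T$ outside $T$.

**Definition 3.1 (DCM and module).** A DCM is a trainable structural causal model (SCM) with graph $G$. A *module* consists of the mechanisms and noises of one c-component.

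We write $P$ for the true SCM and $Q$ for the DCM, and put $P[T]=P(T\mid do(Pa(T)))$. For $i$ in a c-component $C$, let $C_{\le i}=\{j\in C:j\le i\}$ and
$$p_i=\frac{P[C_{\le i}]}{P[C_{<i}]},\qquad q_i=\frac{Q[C_{\le i}]}{Q[C_{<i}]}.$$
Set $q_i=p_i$ where the second denominator vanishes. By Tian and Pearl (2002), $p_i=P(v_i\mid v_{<i})$, $P=\prod_i p_i$ and $Q=\prod_i q_i$. Both conditionals are functions of $C_{\le i}\cup Pa(C_{\le i})$ only, and $q_i$ depends on no module other than $C$.

**Definition 3.2 (Window).** A set $T$ is a *window* if it is d-separated from $Pa(T)$ after deleting the edges out of $Pa(T)$. It is *ordered* if it meets each c-component in an initial segment. Its real and fake laws on $Pa(T)\cup T$ are
$$P^T=P(pa(T))\,P[T],\qquad Q^T=P(pa(T))\,Q[T].$$

By rule 2 of do-calculus (Pearl, 1995), $P^T$ is a marginal of the data. We sample $Q^T$ by feeding real parent values to the networks in $T$. The set $V$ is always an ordered window.

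**Modular-DCM.** The $\mathcal H$-graph has an edge $C'\to C$ when rule 2 fails for the parents of $C$ lying in $C'$. Cycles are merged, and the resulting *h-nodes* are trained in topological order. Each minimizes a distance between $P^T$ and $Q^T$ on the smallest window containing it, with everything else frozen. This is the window of Definition 4.4 in Rahman and Kocaoglu (2024); the greedy loop in their Algorithm 1 can return a larger one.

We use $D_f(P\|Q)=\sum Qf(P/Q)$, the Euclidean Wasserstein distance $W_p$, the Jensen–Shannon divergence $\mathrm{JS}$ in nats, and $\mathrm{Hel}^2(P,Q)=1-\sum\sqrt{PQ}$. Throughout, $f$ is differentiable and strictly convex on $(0,\infty)$, with $f(1)=0$.

## 4 Modular Training with Inexact Generators

**Assumptions:** 1. The graph is known. 2. $P$ is strictly positive. 3. Trainable modules have unrestricted capacity, and losses are population losses. 4. Alphabets are finite, of any size, except in Theorem 4.2(a).

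### 4.1 Intuitive Explanation

Consider the front-door graph $X\to Z\to Y$, $X\leftrightarrow Y$, with a frozen generator $g(z\mid x)$. Under the Hellinger loss, Cauchy–Schwarz gives the optimal law of $X$:
$$q(x)\ \propto\ P(x)\Big(\sum_z\sqrt{P(z\mid x)\,g(z\mid x)}\Big)^2. \tag{1}$$
The trained module avoids the inputs on which $g$ is poor. Only one $f$-divergence is free of such effects.

**Proposition 4.1.** *In the front-door graph, the true $\{X,Y\}$ module minimizes $D_f(P\|Q)$ for all positive $P$ and $g$ if and only if $D_f$ is a positive multiple of $\mathrm{KL}(P\|Q)$.*

Sufficiency is the familiar separation of the likelihood over c-components. However, KL is infinite as soon as a frozen generator misses part of the support. Common adversarial losses avoid this by having $f'(\infty)<\infty$. Examples are Jensen–Shannon, Hellinger, least squares and reverse KL.

Feedback can compound. Several modules may each compensate for the same error, without seeing one another. Their combined distortion can exceed the original error, and the next modules compensate for that.

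**Theorem 4.2 (Exponential amplification).** *In each case below there is an SCM with $O(L)$ variables, whose h-nodes have at most two variables, such that only the pre-trained generator of one variable $I$ is inexact. The conclusion holds for every run of Modular-DCM that returns a global minimizer at each stage.*

*(a) Let the loss be $W_p$, with $1\le p<\infty$, and let $L\ge1$, $\epsilon>0$. The SCM is linear Gaussian, and the generator of $I$ is off by a translation of length $\epsilon$. An ancestor of $I$ with true law $N(0,3)$ receives the law $N(e,3)$, where*
$$|e|=(125/51)^L\,\epsilon/5.$$

*(b) Let the loss be $D_f$ with $f'(\infty)<\infty$. Fix $\eta>0$ and let $L\ge5$. The generator of $I$ is exact except on inputs of total probability at most $2^{-L}$. There are ancestors $S,\mathbf X$ of $I$ such that $P(\mathbf X\mid do(s))$ is identifiable and, for every $s$,*
$$\mathrm{TV}\big(P(\mathbf X\mid do(s)),\,Q(\mathbf X\mid do(s))\big)\ge1-\eta.$$
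*The constant in $O(L)$ depends on $f$ and $\eta$.*

In (b), the true modules together with the inexact generator have joint loss $O(2^{-L})$. The failure is therefore caused by modular training.

### 4.2 Training Algorithm without Feedback

We charge a module only for the evidence of fakeness that its own variables add.

**Definition 4.3 (Increment loss).** Let $T$ be an ordered window containing a c-component $C$. For $i\in T$, put $B_i=Pa(T)\cup\{j\in T:j<i\}$. With subscripts denoting marginals, define
$$\Delta_i=\mathrm{JS}\big(P^T_{B_i\cup\{i\}},Q^T_{B_i\cup\{i\}}\big)-\mathrm{JS}\big(P^T_{B_i},Q^T_{B_i}\big),\qquad \mathcal L_{C,T}=\sum_{i\in C}\Delta_i.$$

If $\Theta$ is a fair real/fake label, then $\Delta_i$ is the conditional mutual information between $\Theta$ and $V_i$ given $B_i$. These nonnegative terms sum over $T$ to $\mathrm{JS}(P^T,Q^T)$, so $0\le\mathcal L_{C,T}\le\ln2$.

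Training is still a zero-sum game that uses only samples. With $\mathrm{CE}$ denoting the cross-entropy for predicting $\Theta$, it is
$$\min_{\text{module }C,\ (b_i)}\ \max_{(d_i)}\ \sum_{i\in C}\Big[\mathrm{CE}\big(b_i(B_i)\big)-\mathrm{CE}\big(d_i(B_i,V_i)\big)\Big].$$
The baseline classifiers $b_i$ play on the generator's side.

**Theorem 4.4 (No feedback).** *The true module has $\mathcal L_{C,T}=0$, whatever the other modules are. If the other modules have strictly positive c-factors, then $\mathcal L_{C,T}=0$ implies $Q[C]=P[C]$.*

*Hence, start from any strictly positive DCM and minimize this loss once for each trainable module, in any order or in parallel. The result has the same observational and identifiable interventional distributions as the true SCM with the pre-trained modules substituted in.*

Generators that drop modes hide some inputs from the modules trained through them. Training also stops at a nonzero loss. The following procedure handles both problems.

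**Algorithm 1.**
1. Mark the pre-trained variables *ready*. Initialize the other modules arbitrarily.
2. While some variable is not ready:
   - Let $C$ be the c-component of the first such variable, and choose an ordered window $T\supseteq C$.
   - Train module $C$ on $\mathcal L_{C,T}$, with all other modules frozen.
   - Mark each $j\in C$ ready if and only if all variables of $T\setminus C$ before $j$ are ready.

The first unready variable moves strictly later at each stage, so there are at most $n$ stages. A module may be revisited. Write $h_i(v_{<i})=\mathrm{Hel}^2(p_i,q_i)$, and let $\epsilon_t$ be the sum of $\mathbb E_P h_i$ over pre-trained $i\le t$.

**Theorem 4.5 (No amplification).** *Run $K\ge1$ stages of Algorithm 1, or of any other schedule of trainable modules and ordered windows with the same marking rule. Let $\delta$ be the sum of the losses at which the stages stop. If $V_1,\dots,V_t$ are ready at the end, then*
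$$\mathrm{Hel}^2\big(P(V_{\le t}),Q(V_{\le t})\big)\le40\,(\epsilon_t+\Lambda_K\delta),\qquad \Lambda_K=1+e^{9/2+\sqrt{8\ln(5K)}}=K^{o(1)}.$$
*No assumption is made on the support of any generator.*

Proofs are in Appendices B and C.

## 5 Evaluation

The following comparisons are exact consequences of the results above. We ran no experiments.

**Front-door graph.** Let $X$ be a fair bit. Suppose $g$ is exact for $X=0$, and for $X=1$ it is the true law conditioned on an event of probability $1/2$. By (1), Hellinger training gives $Q(X=1)=1/3$. The increment loss gives $1/2$.

**Amplification.** On the SCM of Theorem 4.2(b), Modular-DCM has joint total variation error at least $1-\eta$. Keeping its order and windows and minimizing the increment loss instead gives $\mathrm{Hel}^2(P,Q)\le40\cdot2^{-L}$, and $P(\mathbf X\mid do(s))$ is recovered exactly.

**Cyclic dependencies.** Take $X_1\to\dots\to X_k\to Y_1\to\dots\to Y_k$ with $X_j\leftrightarrow Y_j$. Its c-components form a cycle in the $\mathcal H$-graph, so Modular-DCM trains all $2k$ networks together. Algorithm 1 trains two at a time.

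## 6 Conclusion

Under the usual adversarial losses, freezing a generator does not contain its error: later modules absorb it and can amplify it exponentially. The increment loss removes this feedback and makes modular training stable on every semi-Markovian graph.

## References

- Birmpa and Hall (2026). Graph-informed adversarial modeling: infimal subadditivity of interpolative divergences. arXiv:2603.20025.
- Daskalakis and Pan (2017). Square Hellinger subadditivity for Bayesian networks and its applications to identity testing. COLT.
- Ding, Daskalakis and Feizi (2021). GANs with conditional independence graphs. AISTATS.
- Jacob, Murray, Holmes and Robert (2017). Better together? Statistical learning in models made of modules. arXiv:1708.08719.
- Jacod and Shiryaev (2003). *Limit Theorems for Stochastic Processes.* Springer.
- Jayram (2009). Hellinger strikes back. RANDOM.
- Kocaoglu, Snyder, Dimakis and Vishwanath (2018). CausalGAN. ICLR.
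- Pearl (1995). Causal diagrams for empirical research. *Biometrika.*
- Rahman and Kocaoglu (2024). Modular learning of deep causal generative models for high-dimensional causal inference. ICML.
- Rahman, Jordan and Kocaoglu (2024). Conditional generative models are sufficient to sample from any causal effect estimand. NeurIPS.
- Rohatgi, Block, Huang, Krishnamurthy and Foster (2025). Computational-statistical tradeoffs at the next-token prediction barrier. arXiv:2502.12465.
- Sen, Shanmugam, Asnani, Rahimzamani and Kannan (2018). Mimic and classify. arXiv:1806.09708.
- Tian and Pearl (2002). A general identification condition for causal effects. AAAI.
- Xia, Lee, Bengio and Bareinboim (2021). The causal-neural connection. NeurIPS.

## A Limitations and Future Work

We do not analyze finite samples, restricted classifiers or gradient dynamics. Theorem 4.2 is a worst-case result and does not cover total variation or kernel losses. Theorem 4.5 bounds observational error; passing to approximate interventional guarantees requires a quantitative overlap assumption. We have not optimized its constants and do not know whether $\Lambda_K$ can be made constant.

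## B Appendix: Feedback under Standard Losses

Let $\psi(u)=f(u)-uf'(u)$. It is continuous and strictly decreasing, and $\frac{d}{dq}[qf(c/q)]=\psi(c/q)$. For positive laws $\mu,\nu$ on a finite set, put
$$\Psi(u)=\sum_z\nu(z)\,\psi\big(u\,\mu(z)/\nu(z)\big).$$

### B.1 Proof of Proposition 4.1

For KL, the chain rule gives $\mathrm{KL}(P\|Q)=\sum_i\mathbb E_P\,\mathrm{KL}(p_i\|q_i)$, so the true module is optimal.

Conversely, let $X$ be a fair bit and $Y$ an independent fair bit. Let $g$ be exact at $X=0$, and let $P(\cdot\mid1)=\mu$ and $g(\cdot\mid1)=\nu$. The derivative of the loss in $q(1)$ at the true module is $\Psi(1)-\psi(1)$, which must vanish.

For any $u<1<v$, there are binary $\mu,\nu$ whose likelihood ratio takes the values $u,v$. Thus the points of the graph of $\psi$ at $u,1,v$ are collinear, and $\psi$ is affine. Integrating $(f(u)/u)'=-\psi(u)/u^2$ shows that $f$ is $cu\ln u$ plus an affine function. Strict convexity gives $c>0$. ∎

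### B.2 The Ladder Graph

Fix a finite index set $\mathcal A$ and nonempty subsets $N(\alpha)\subseteq\mathcal A$. The variables are $I$, *routers* $S_0,\dots,S_L$, and pairs $X_{t,\alpha}\leftrightarrow Y_{t,\alpha}$ for $1\le t\le L$ and $\alpha\in\mathcal A$. Put
$$Z_{1,\alpha}=\{I\},\qquad Z_{t,\alpha}=\{X_{t-1,\beta}:\beta\in N(\alpha)\}\quad(t\ge2).$$
The directed edges are
$$S_t\to X_{t,\alpha}\to S_{t-1},\qquad S_t\to S_{t-1},\qquad S_0\to I,\qquad \{S_t,X_{t,\alpha}\}\cup Z_{t,\alpha}\to Y_{t,\alpha}.$$
The routers have exact pre-trained generators. Each $Y_{t,\alpha}$ has an arbitrary positive conditional law given its parents, linear Gaussian in part (a).

**Lemma B.1.** *The h-nodes are the c-components, and the pairs can be trained in the order $t=1,\dots,L$. The smallest window containing $C_{t,\alpha}=\{X_{t,\alpha},Y_{t,\alpha}\}$ is the ordered window*
$$T=C_{t,\alpha}\cup\{S_{t-1}\}\cup Z_{t,\alpha},\qquad Pa(T)=\{S_t\}\cup\{X_{t,\beta}:\beta\ne\alpha\}.$$

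*Proof.* Two sets are marginally d-separated when their ancestor sets are disjoint and not joined by a bidirected edge.

After deleting the edges out of $S_t$, this holds for $S_t$ and every c-component containing one of its children. So routers have no outgoing $\mathcal H$-edges. The only possible edges are $\{I\}\to C_{1,\alpha}$, $C_{t-1,\beta}\to C_{t,\alpha}$ and $C_{t,\alpha}\to\{S_{t-1}\}$. They form no cycle.

After deleting the edges out of $Pa(T)$, the set $T$ is ancestral and contains no ancestor of $Pa(T)$. Bidirected edges leaving $T$ end at childless $Y$ variables. Hence $T$ is a window, and it is ordered because each $X$ precedes its $Y$.

Every vertex of $T$ lies on a directed path from $X_{t,\alpha}$ to $Y_{t,\alpha}$. If a set $T'\supseteq C_{t,\alpha}$ omits such a vertex, that path meets $Pa(T')$. The segment up to the first such meeting survives the edge deletion, so $T'$ is not a window. ∎

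### B.3 Proof of Theorem 4.2(a)

Take $|\mathcal A|=25$ and $N(\alpha)=\mathcal A$. With independent standard normal noises, let $S_L\sim N(0,2)$ and
$$X_{t,\alpha}=S_t+\xi_{t,\alpha},\qquad S_{t-1}=\tfrac15\sum_\alpha(X_{t,\alpha}-S_t)+\zeta_t,\qquad I=S_0\mathbf 1+\xi_0\in\mathbb R^{25}.$$
Every $X_{t,\alpha}$ has law $N(0,3)$. The inexact generator adds $e_0\mathbf1$ to $I$, where $e_0=\epsilon/5$.

Put $\lambda=-125/51$ and $e_t=\lambda^te_0$. We show by induction that every minimizer at level $t$ generates $X_{t,\alpha}\sim N(s+e_t,1)$ for almost every input $s$. Null sets do not matter, since routers always have densities.

**The minimum.** Drop the indices on $X,Y,Z$ and mark fake variables with hats. The frozen generators produce $\hat Z\sim N((\hat S_{t-1}+e_{t-1})\mathbf1,\mathrm{Id})$. If $\mathbb E\hat X=e$, the mean errors of $X,S_{t-1},Z$ are $e$, $e/5$ and $(e/5+e_{t-1})\mathbf1$. The distance between the means is at most $W_1\le W_p$, so
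$$W_p^2\ge e^2+e^2/25+25(e/5+e_{t-1})^2.$$
The right side is uniquely minimized at $e=e_t$. Let $v$ be the corresponding vector of mean errors, with zeros on $Pa(T)$ and $Y$.

The bound is attained. Shift the true mechanism of $X$ by $e_t$, and let the network for $Y$ subtract the known shifts from its inputs before applying the true mechanism. Then $Q^T$ is $P^T$ translated by $v$.

**Uniqueness.** Any minimizer has mean error $v$ and $W_1=\|v\|$. Under an optimal $W_1$ coupling, the displacement $D$ satisfies $\mathbb E\|D\|=\|\mathbb ED\|$. So $D$ is almost surely a multiple of $v$.

Let $Z^{(1)}$ be the first coordinate of $Z$. The linear functionals $S_t$ and $F=(X-S_t)-\lambda(Z^{(1)}-S_{t-1})$ vanish on $v$. Hence $(S_t,F)$ has the same real and fake law. In the real law, $F=\xi-\lambda\xi'$, with $\xi,\xi'$ independent standard normals that are independent of $S_t$. In the fake law,
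$$F=(\hat X-S_t-e_t)-\lambda\xi'',$$
with $\xi''$ standard normal and independent of $(S_t,\hat X)$. Cancelling the nonvanishing Gaussian characteristic function shows that $(S_t,\hat X-S_t-e_t)$ has the law of $(S_t,\xi)$. This completes the induction, and $X_{L,\alpha}$ is the required ancestor. ∎

### B.4 Proof of Theorem 4.2(b)

*Proof sketch.* Each module controls one bit of an address and sees errors only at addresses where its bit is $1$. It therefore biases its bit. Many slightly biased bits form an almost completely wrong address. A small chance of reaching such an error is enough to bias the next level.

*Proof.* Let $\mathcal A=\{0,1\}^m\times[m]$ and $N(s,j)=\{(s',j'):s'_j=1\}$. The router $S_L$ is a uniform word in $\{0,1\}^m$. The other routers take a word or the value $\bot$.

The bit $X_{t,(s,j)}$ is *active* if $S_t=s$. Given $S_t$, the bits of level $t$ are independent, with law $\mathrm{Ber}(1/2)$ if active and $\mathrm{Ber}(1/3)$ otherwise. If $S_t$ is a word, then $S_{t-1}$ is the word of active bits with probability $\rho_t$, a fresh uniform word with probability $\gamma$, and $\bot$ otherwise. If $S_t=\bot$, use the same rule with $\rho_t$ replaced by $0$.

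The variable $I$ is binary. When $S_0$ is a word with first bit $1$, its true law is $\mu_0$ and its generator uses $\nu_0$. Otherwise both are fair. We choose the parameters below.

**One stage.** Consider the module of $X=X_{t,(s,j)}$. By data processing, its loss is at least the loss with $Y$ omitted. Equality holds when $Y$ uses its true conditional, which is possible for any law of $X$ given $S_t$. We may therefore omit $Y$.

Call $S_{t-1}$ *triggering* if it is a word whose $j$th bit is $1$. For $t=1$, use the first bit instead. Inductively, the real-to-fake likelihood ratio of $Z$ given $S_{t-1}$ is $1$ unless $S_{t-1}$ is triggering. In that case it is the ratio of a fixed pair $(\mu,\nu)$, the real and fake laws of the distorted coordinates.

The loss is a positively weighted sum over the values of $S_t$, and each term can be optimized separately. Fix one value. Let $\pi_b$ and $q_b$ be the real and fake probabilities of $X=b$, and let $\beta_b$ be the triggering probability given $X=b$. The corresponding term is
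$$\sum_{b=0,1}q_b\Big[(1-\beta_b)f(u_b)+\beta_b\sum_z\nu(z)f\big(u_b\,\mu(z)/\nu(z)\big)\Big],\qquad u_b=\pi_b/q_b.$$
It is strictly convex in $q_1$. An interior point is its unique minimizer when
$$(1-\beta_1)\psi(u_1)+\beta_1\Psi(u_1)=(1-\beta_0)\psi(u_0)+\beta_0\Psi(u_0). \tag{2}$$

If $X$ is inactive, or if $t=1$ and $j\ne1$, then $\beta_0=\beta_1$ and the true law solves (2). Otherwise $\beta_b=b\rho_t+\gamma/2$.

In the latter case, fix a target $q_1=q<1/2$. Then $u_0=1/(2-2q)<1<u_1=1/(2q)$. Suppose that
$$\Psi(u_1)>\psi(u_0). \tag{3}$$
Equation (2) is linear in $\rho_t$. As $\gamma\to0$, its solution tends to
$$\rho^*=\frac{\psi(u_0)-\psi(u_1)}{\Psi(u_1)-\psi(u_1)}\in(0,1). \tag{4}$$
So for small $\gamma$, some $\rho_t\in(0,1-\gamma)$ forces the trained bit to be $\mathrm{Ber}(q)$.

**Nearly singular pairs.** Since $f'(\infty)<\infty$, we have $\psi(u)/u\to0$ as $u\to\infty$. For any $\theta,c>0$, there is thus a constant $M$ with $\psi(u)\ge\psi(\theta/2)-cu-M\sqrt u$ for all $u>0$. Averaging gives
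$$\Psi(u)\ge\psi(\theta/2)-cu-M\sqrt u\sum\sqrt{\mu\nu}.$$
Taking $c$ small, we obtain for fixed $u,\theta>0$:
$$\Psi(u)>\psi(\theta)\quad\text{whenever }\textstyle\sum\sqrt{\mu\nu}\text{ is small enough}. \tag{5}$$

**Parameters.** Choose $q\in(1/3,1/2)$ so close to $1/2$ that
$$\psi(u_0)-\psi(u_1)<\tfrac14\big(\psi(1/2)-\psi(u_1)\big).$$

- *Levels $t\ge3$.* The pair is $(\mathrm{Ber}(1/2)^m,\mathrm{Ber}(q)^m)$ and the target is $q$. Choose $m$ so large that the pair has total variation at least $1-\eta$ and, by (5), $\Psi(u_1)>\psi(1/2)$. Then (3) holds and $\rho^*<1/4$.
- *Level 2.* The pair is $(\mathrm{Ber}(1/2),\mathrm{Ber}(q'))$ and the target is $q$. As $q'\to0$, we have $\Psi(u_1)\to\psi(u_1/2)$. This exceeds $\psi(u_0)$ because $q>1/3$. Fix $q'\in(0,1/2)$ for which (3) holds.
- *Level 1.* The target for the first active bit is $q'$. By (5), there are positive binary laws $\mu_0,\nu_0$ satisfying (3) for this target.

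None of these choices depends on $L$. Take $\gamma>0$ small and define each $\rho_t$ by (2). The SCM is strictly positive, and each level produces the pair assumed at the next level.

Since $P(S_{t-1}\ne\bot)=\rho_tP(S_t\ne\bot)+\gamma$, small enough $\gamma$ gives
$$P(S_0\ne\bot)\le4^{2-L}+L\gamma\le2^{-L}.$$
Finally, let $S=S_L$ and let $\mathbf X$ be the bits of level $L$. The effect is identifiable because $S_L$ is an unconfounded root. Under every $do(s)$, the active bits have law $\mathrm{Ber}(1/2)^m$ in $P$ and $\mathrm{Ber}(q)^m$ in $Q$. ∎

## C Appendix: Guarantees for the Increment Loss

**Lemma C.1.** *Let $T$ be an ordered window, $i\in T$, and $w_i=\prod_{j\in T,\,j<i}q_j/p_j$. Then $\Delta_i=0$ if $q_i=p_i$, and always*
$$\Delta_i\ge\mathbb E_P\Big[\frac{w_i}{1+w_i}\,h_i\Big].$$

*Proof.* Since $T$ is ordered, $P^T=P(pa(T))\prod_{j\in T}p_j$ and $Q^T=P(pa(T))\prod_{j\in T}q_j$. Sum out the later variables of $T$. The fake-to-real ratio on $B_i$ is then $w_i$, and the conditionals of $V_i$ given $B_i$ are $p_i$ and $q_i$.

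A value $b$ of $B_i$ has mixture probability $P(b)(1+w_i)/2$. Given $b$, the label is real with probability $\pi=1/(1+w_i)$. With $r=\pi p_i+(1-\pi)q_i$, the mutual information given $b$ is
$$\pi\,\mathrm{KL}(p_i\|r)+(1-\pi)\,\mathrm{KL}(q_i\|r).$$
This vanishes if $p_i=q_i$. Using $\mathrm{KL}(p\|r)\ge\|\sqrt p-\sqrt r\|^2$ and minimizing over the vector $\sqrt r$, it is at least $\pi(1-\pi)\|\sqrt{p_i}-\sqrt{q_i}\|^2=2\pi(1-\pi)h_i$. Average over $b$. ∎

### C.1 Proof of Theorem 4.4

The true module has zero loss by Lemma C.1. Conversely, suppose the loss is zero, and consider $i\in C$ in increasing order. Every factor of $w_i$ is positive, by assumption outside $C$ and by induction inside $C$. Lemma C.1 and positivity of $P$ give $q_i=p_i$. Hence $Q[C]=P[C]$.

Training thus preserves positivity, and its resulting c-factor does not depend on the other modules. The final DCM has the same c-factors as the substituted SCM. They therefore have the same positive observational law, and so agree on every identifiable query. ∎

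### C.2 Proof of Theorem 4.5

*Proof sketch.* Lemma C.1 controls a module only where the fake data cover the real data. Bounding the uncovered region separately at each stage would count earlier errors repeatedly. We instead follow one real sample and stop when the errors of all stages together become large. Before that time, poor coverage is so unlikely that its total cost can be absorbed.

*Proof.* Only variables up to $t$ occur below, so write $n$ for $t$. Draw $V\sim P$ and let $\mathcal F_i=\sigma(V_{\le i})$.

Let $\mathcal K$ index the pre-trained conditionals and all conditionals marked ready at any stage, including those later overwritten. Each $\kappa\in\mathcal K$ is a conditional $q_\kappa$ for a variable $i(\kappa)$. Put
$$y_\kappa=1-\sqrt{q_\kappa/p_{i(\kappa)}}\le1,\qquad h_\kappa=\mathrm{Hel}^2(p_{i(\kappa)},q_\kappa).$$
Given $\mathcal F_{i(\kappa)-1}$, the variable $y_\kappa$ has mean $h_\kappa$ and second moment $2h_\kappa$. Define
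$$R_j=\sum_{i(\kappa)\le j}(h_\kappa+y_\kappa^2),\qquad \tau=\min\{j:R_j>\tfrac14\},\qquad a=\mathbb E\sum_{\kappa}h_\kappa\mathbf1\{i(\kappa)\le\tau\},$$
with $\tau=\infty$ if there is no such $j$. Since $\{i\le\tau\}\in\mathcal F_{i-1}$,
$$\mathbb ER_{\tau\wedge n}=3a,\qquad P(\tau\le n)\le12a. \tag{6}$$

For a subfamily $\mathcal J\subseteq\mathcal K$ with at most one conditional per variable, let
$$M_j=\sum_{\kappa\in\mathcal J,\ i(\kappa)\le j\wedge\tau}(y_\kappa-h_\kappa).$$
This is a martingale with increments at most $1$ and $\mathbb EM_n^2\le2a$. Before $\tau$, every $|y_\kappa|\le1/2$, so $\ln(1-y_\kappa)\ge-y_\kappa-y_\kappa^2$. Therefore
$$\prod_{\kappa\in\mathcal J,\ i(\kappa)\le j}(1-y_\kappa)\ge e^{-M_j-R_j}\qquad(j<\tau). \tag{7}$$

**Step 1: the final error is at most $20a$.** Let $\mathcal J$ be the final conditionals, which are all ready. By (7) and $e^{-x}\ge1-x$,
$$1-\mathrm{Hel}^2(P,Q)=\mathbb E\prod_{\kappa\in\mathcal J}(1-y_\kappa)\ge\mathbb E\big[\mathbf1\{\tau=\infty\}(1-M_n-R_n)\big].$$
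Since $\mathbb EM_n=0$, Cauchy–Schwarz gives
$$\mathbb E[M_n\mathbf1\{\tau=\infty\}]=-\mathbb E[M_n\mathbf1\{\tau\le n\}]\le\sqrt{2a\cdot12a}\le5a.$$
With (6), we get $\mathrm{Hel}^2(P,Q)\le12a+5a+3a=20a$.

**Step 2: poor coverage is unlikely.** Fix a stage $k$. Let $\mathcal J$ be the ready conditionals in force on its window when it ends. Put $\theta=\sqrt{2\ln(5K)}$ and
$$E_k=\{M_j>\theta+2\text{ for some }j<\tau\}.$$
Let $\sigma$ be the first $j$ with $M_j>1$. Kolmogorov's maximal inequality gives $P(\sigma\le n)\le2a$. On this event, $M_\sigma\le2$.

For all real $x$, we have $e^{x-x^2}\le1+x+x^2$. Indeed, $e^x\le1+x+x^2$ for $x\le1$, and the left side is at most $1$ for $x\ge1$. It follows that
$$N_j=\exp\sum_{\kappa\in\mathcal J,\ \sigma<i(\kappa)\le j\wedge\tau}\big[\theta(y_\kappa-h_\kappa)-\theta^2(y_\kappa^2+2h_\kappa)\big]$$
is a nonnegative supermartingale, equal to $1$ up to time $\sigma$. At a time $j$ witnessing $E_k$, we have $M_j-M_\sigma>\theta$ and $2R_j\le1/2$. Thus $N_j\ge e^{\theta^2/2}$. Ville's inequality, conditionally on $\mathcal F_\sigma$, yields
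$$P(E_k)\le2a\,e^{-\theta^2/2}=\frac{2a}{5K}. \tag{8}$$

**Step 3: bounding $a$.** Let $\kappa$ be marked ready at stage $k$, and write $i=i(\kappa)$. By the marking rule, every factor of the weight $w_i$ at that stage comes from the family $\mathcal J$ of Step 2. If $i\le\tau$ and $E_k$ fails, (7) gives $\sqrt{w_i}\ge e^{-\theta-9/4}$. Hence $w_i/(1+w_i)\ge1/\Lambda_K$.

On every sample path, the sum of $h_\kappa\mathbf1\{i(\kappa)\le\tau\}$ over the conditionals marked ready at stage $k$ is at most $5/4$. The terms before $\tau$ contribute at most $1/4$, and there is at most one term at $\tau$.

Let $\delta_k$ be the final loss of stage $k$. Splitting on $E_k$ and using Lemma C.1 and (8), this stage contributes at most
$$\Lambda_K\delta_k+\tfrac54P(E_k)\le\Lambda_K\delta_k+\frac a{2K}$$
to $a$. The pre-trained conditionals contribute at most $\epsilon_t$. Summing gives $a\le\epsilon_t+\Lambda_K\delta+a/2$. Thus $a\le2(\epsilon_t+\Lambda_K\delta)$, and Step 1 completes the proof. ∎
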